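\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\head}[1]{\vskip 4mm\noindent{\bf #1}\par\nopagebreak\vskip 2mm}
\newcommand{\refitem}{\par\vskip 2mm\noindent}
\begin{document}

\begin{center}
SHARP BOUNDS ON THE NUMBER OF RELATIVE MAXIMA\\
OF THE THREE-PARAMETER LOGNORMAL LIKELIHOOD
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

The stationary points of the three-parameter lognormal likelihood are located and counted. For $n$ observations taking $m$ distinct values, the likelihood has at most $2m-3$ stationary points and at most $m-2$ relative maxima, even when negative skewness is allowed. Both bounds are attained for every $m$. Data without ties can have a number of relative maxima proportional to $n$. Every stationary point has a shape parameter of absolute value less than $\sqrt{n-1}$, and this bound is asymptotically sharp. The counting bounds come from continuing the profile likelihood into the complex plane. The extremal data sets come from a distribution whose profile likelihood is constant.

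\head{1 \ INTRODUCTION}

A variable $X$ has the three-parameter lognormal distribution when $\ln(X-\alpha)$ is normal with mean $\ln\gamma$ and standard deviation $\beta$. Its density is
\[
f(x;\alpha,\beta,\gamma)\defeq\frac{1}{\sqrt{2\pi}\,\beta(x-\alpha)}
\exp\left[-\frac{\{\ln(x-\alpha)-\ln\gamma\}^2}{2\beta^2}\right],\qquad x>\alpha .
\tag{1.1}
\]
Let $x_1\ge\cdots\ge x_n$ be the observations, and let $m\ge2$ be the number of distinct values among them. Ties are allowed.

The likelihood is unbounded as $\alpha$ approaches $x_n$ (Hill, 1963). The usual estimate is therefore an interior relative maximum, known as the primary relative maximum (PRM) or the local maximum likelihood estimate. To compute it reliably, one needs to know where relative maxima can lie and how many there can be.

Much of the earlier work concerns the search itself. Cohen (1951) reduced the likelihood equations to one equation in $\alpha$. Wingo (1984) applied numerical global optimization, and Vera and D\'{\i}az-Garc\'{\i}a (2008) applied simulated annealing. The parameterization of Munro and Wixley (1970) leads to an extended family with a signed shape parameter $\lambda$. This family agrees with (1.1) for $\lambda=\beta>0$, consists of reflected lognormal distributions for $\lambda<0$, and has the normal distribution as its limit at $\lambda=0$ (Cheng and Iles, 1990).

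The closest result is the theorem of Komori and Hirose (2004). They reduced the extended log-likelihood to a function $F(\lambda,\tau)$ of two parameters. Their theorem shows that $\partial F/\partial\tau=0$ has exactly one solution $\tau_0(\lambda)$ for each $\lambda\ne0$, gives an interval containing it, and shows that the profile $F(\lambda,\tau_0(\lambda))$ tends to infinity as $|\lambda|\to\infty$. The resulting bisection algorithm was studied further by Komori (2015). The theorem settles the direction of $\tau$, but it gives neither a range for the stationary points in $\lambda$ nor a bound on their number. We know of no earlier bound of either kind. For Gaussian mixtures, Am\'endola, Drton and Sturmfels (2016) showed that the number of critical points can grow with the sample size.

In this article we treat both parameters together. We confine all stationary points of $F$ to $|\lambda|<\sqrt{n-1}$, and we determine the largest possible numbers of stationary points and of relative maxima exactly in terms of $m$. We also show that for $n$ observations without ties the largest number of relative maxima has exact order $n$.

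In Section 2 we state the theorem and prove the upper bounds. In Section 3 we construct a distribution with a constant profile. In Section 4 we derive the extremal data sets from it and give a small example. Sections 5 and 6 contain a discussion and a summary.

\head{2 \ STATIONARY POINTS IN THE TWO-PARAMETER PROBLEM}

The function of Komori and Hirose is
\[
F(\lambda,\tau)\defeq\frac{1}{2n\lambda^2}\Bigl\{\sum_{i=1}^n\ln(\lambda x_i+\tau)\Bigr\}^2
-\frac{1}{2\lambda^2}\sum_{i=1}^n\{\ln(\lambda x_i+\tau)\}^2-\sum_{i=1}^n\ln(\lambda x_i+\tau),
\]
defined where $\lambda\neq0$ and all $\lambda x_i+\tau>0$. Up to a constant, it is the extended log-likelihood maximized over the third parameter, in which that log-likelihood is a concave quadratic. Thus its stationary points and relative maxima correspond one to one to those of the likelihood.

Let $X$ have the empirical distribution of the data, and put $\alpha=-\tau/\lambda$. Then $\alpha<x_n$ for $\lambda>0$, and $\alpha>x_1$ for $\lambda<0$. Set
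\[
R=\ln|\alpha-X|,\qquad u=\E R,\qquad v=\Var R,\qquad D=u-\frac{\E[R\e^{-R}]}{\E[\e^{-R}]}.
\]
In the coordinates $(\lambda,\alpha)$ we have $F=-n\{v/(2\lambda^2)+\ln|\lambda|+u\}$ and
\[
\frac{\partial F}{\partial\lambda}=\frac{n(v-\lambda^2)}{\lambda^3},\qquad
\frac{\partial F}{\partial\alpha}=\frac{nu'(\alpha)(D-\lambda^2)}{\lambda^2}.
\tag{2.1}
\]
As $\alpha$ moves away from the data, $D$ decreases from $\infty$ to $0$ with nonzero derivative; see (A.1). Hence $D=\lambda^2$ determines a smooth function $\tau_0(\lambda)$, which maximizes $F(\lambda,\cdot)$. This recovers the uniqueness proved by Komori and Hirose, with ties allowed. The stationary points and relative maxima of $F$ are therefore those of its profile $F(\lambda,\tau_0(\lambda))$.

For fixed $\alpha$, the only stationary point in $\lambda$ is the maximum at $\lambda^2=v$. There
\[
F=-\frac n2\{1+\ln\Phi(\alpha)\},\qquad \Phi(\alpha)\defeq v\,\e^{2u}.
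\tag{2.2}
\]
So the stationary points of $F$ correspond to those of $\Phi$, and {\it the relative maxima of $F$ correspond to the relative minima of $\Phi$}.

\vskip 3mm
\noindent{\bf Theorem} \ The following statements hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi})}
\item For every data set and every $\lambda\ne0$,
\[
\lambda\frac{d}{d\lambda}F(\lambda,\tau_0(\lambda))>n\left(\frac{\lambda^2}{n-1}-1\right).
\]
In particular, every stationary point of $F$ has $\lambda^2<n-1$. For all large $n$, some data set has a stationary point with $\lambda^2>(n-1)(1-n^{-2})^2$.
\item For every data set with $m$ distinct values, $F$ has at most $2m-3$ stationary points and at most $m-2$ relative maxima.
\item For every $m\ge2$ there is a data set with $m$ distinct values for which $F$ has exactly $2m-3$ stationary points and exactly $m-2$ relative maxima, all with $\lambda>0$.
\item There is an absolute constant $c>0$ such that, for all large $n$, $F$ has at least $cn$ relative maxima with $\lambda>0$ for every data set in some nonempty open subset of $\{x_1>\cdots>x_n\}$.
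\end{enumerate}
In 3) and 4), these relative maxima can be placed in any prescribed interval $0<\lambda<\lambda_0$.\hfill\bsquare
\vskip 3mm

\noindent{\it Proof of 1).} At $\tau=\tau_0(\lambda)$ we have
\[
\lambda^2=D<u-\min R\le\sqrt{(n-1)v},
\]
where the last step is the inequality of Samuelson (1968). Thus $v>\lambda^4/(n-1)$. By (2.1), the left-hand side in 1) equals $n(v/\lambda^2-1)$, and the inequality follows.

Now take $x_n=0$ and $x_1=\cdots=x_{n-1}=1$. For $\alpha<0$ put $a=\ln(1-1/\alpha)$. Then $v=a^2(n-1)/n^2$, and the equation $v=D$ becomes
\[
n-a=\frac{n^2}{\e^a+n-1}.
\]
For large $n$ it has a root in $(n-1/n,n)$, by the intermediate value theorem. This gives the last assertion.\hfill$\Box$
\vskip 3mm

To prove 2), we continue $\Phi$ into the upper half-plane $H$. The idea of counting real zeros through the imaginary part along a cut is familiar from the work of Petrov (1988) on elliptic integrals. For a real random variable $X$ and $z\in H$, put
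\begin{gather*}
Y=\ln(z-X)\quad(0<\Im Y<\pi),\qquad W=\frac1{z-X},\\
U=\E Y,\qquad G=\E W=U',\qquad V=\E(Y-U)^2,\qquad \Phi=V\e^{2U}.
\end{gather*}
Suppose that $X$ is bounded and not constant. The real points outside the convex hull of its support, together with $\infty$, form an open arc $I$ on the Riemann sphere. The function $\Phi$ is analytic across $I$ and agrees there with (2.2). Near $\infty$ this follows from
\[
\Phi=t^{-2}\,\E\bigl[\{\ln(1-tX)-\E\ln(1-tX)\}^2\bigr]\exp\{2\E\ln(1-tX)\},\qquad t=1/z.
\tag{2.3}
\]
In particular, $\Phi(\infty)=\Var X$, and $\Phi>0$ on $I$. The point $\infty$ represents the normal model. The multiplicity of a stationary point is the order of the zero of $\Phi'$, computed in the variable $t$ at $\infty$.

Statement 2) is contained in the next lemma. Its extra generality is needed in Section 3.

\vskip 3mm
\noindent{\bf Lemma 1} \ Let $X$ take exactly $m\ge2$ values, with arbitrary positive probabilities. On $I$, including $\infty$, the function $\Phi$ has at most $2m-3$ stationary points counted with multiplicity, and at most $m-2$ relative minima.\hfill\bsquare
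\vskip 3mm

\noindent{\it Proof.} Let $\overline H$ be the closure of $H$ on the sphere. Near a support point $\xi$ of probability $p$,
\[
\Phi(z)=O\bigl(|z-\xi|^{2p}\ln^2|z-\xi|\bigr)\to0.
\]
Near every other point of $\overline H$, the function extends analytically from $H$. Hence $\Phi$ is continuous on $\overline H$ and is not constant. We call the $m-1$ open intervals between consecutive support points the {\it gaps}, and on them we use boundary values from $H$.

{\it Step 1: each gap contains at most one point with $\Im\Phi=0$ and $\Im\Phi'\ge0$.}
For $x$ in a gap, put $P=\Pr(X<x)$ and $Q=1-P$, which are constant on the gap. Put $R=\ln|x-X|$ and $u=\E R$. Then $Y=R+\ii\pi1_{\{X>x\}}$ and $U=u+\ii\pi Q$. Define
\begin{gather*}
A=\E[|W|;X<x],\qquad B=\E[|W|;X>x],\\
R_A=\E[|W|R;X<x]/A,\qquad R_B=\E[|W|R;X>x]/B.
\end{gather*}
From $V'=2\E[W(Y-U)]$ we obtain
\[
V'=2(QA+PB)(S-\ii\pi),\qquad S\defeq\frac{A(R_A-u)+B(u-R_B)}{QA+PB}.
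\]
By (A.3), $S$ is strictly increasing on the gap. We have $\Im\Phi=\e^{2u}g$, where $g=\Im(\e^{2\pi\ii Q}V)$, and
\[
g'=2(QA+PB)\{S\sin2\pi Q-\pi\cos2\pi Q\}.
\]
The factor in braces is either strictly monotone or a nonzero constant. So if $g'\ge0$ at two points, then $g'>0$ between them, and $g$ cannot vanish at both. At a zero of $g$ we have $\Im\Phi'=\e^{2u}g'$. This proves Step 1.

{\it Step 2: arcs issuing from the stationary points.}
Let $z_0\in I$ be a stationary point of multiplicity $l$. There is a local conformal coordinate $\zeta$, real on $I$ and with positive imaginary part on $H$, in which $\Phi=\Phi(z_0)\pm\zeta^{l+1}$. Along $l+1$ rays from $\zeta=0$, the function $\Phi$ is real and increasing. These rays are symmetric under conjugation. Two of them are real at a relative minimum, none at a relative maximum, and one otherwise. If $k$ of them enter $H$, then
\[
l=\begin{cases}2k+1&\text{at a relative minimum,}\\ 2k-1&\text{at a relative maximum,}\\ 2k&\text{otherwise.}\end{cases}
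\tag{2.4}
\]

Continue each ray entering $H$ to a maximal arc $z(s)\in H$, $\Phi(z_0)<s<s_1$, on which $\Phi(z(s))=s$. At a critical point in $H$, any increasing branch may be chosen. Since $\Phi$ is bounded, $s_1$ is finite. The set $\{z\in\overline H:\Phi(z)=s_1\}$ is compact and avoids the support points, so it is finite. The cluster set of $z(s)$ as $s\to s_1$ is a connected subset of it, so $z(s)$ converges. The limit lies on the boundary of $H$, since otherwise the arc could be continued.

No Jordan curve in $\overline H$ can have $\Im\Phi=0$ throughout. Indeed, the maximum principle would give $\Im\Phi=0$ inside it, and $\Phi$ would be constant. It follows that no arc ends on $I$, since it would form such a curve with a piece of $I$. It also follows that two arcs have no common point, endpoints included, except possibly their initial point. Otherwise their portions up to the first meeting, joined by a piece of $I$ if necessary, would form such a curve. Thus the arcs end at distinct points of the gaps.

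At an endpoint $x$ we have $\Im\Phi(x)=0$. If $\Im\Phi'(x)$ were negative, then
\[
z(s)=x+\frac{s-s_1}{\Phi'(x)}+o(s_1-s)
\]
would lie in the lower half-plane for $s$ just below $s_1$. Hence $\Im\Phi'(x)\ge0$. By Step 1 there are at most $m-1$ arcs, that is, $\sum k\le m-1$.

{\it Step 3: counting.}
By (2.4), every stationary point other than a relative minimum has $k\ge1$. Between two relative minima there is a relative maximum. So the stationary points are finite in number, and at most $m-1$ are relative maxima. Since $\Phi$ is positive on $I$ and tends to $0$ at both ends, there is exactly one more relative maximum than there are relative minima. Therefore there are at most $m-2$ relative minima, and (2.4) gives $\sum l=2\sum k-1\le2m-3$.\hfill$\Box$

\head{3 \ A DISTRIBUTION WITH A CONSTANT PROFILE}

We now construct a distribution for which $\Phi\equiv1$, and bound it from below by a multiple of the arcsine distribution. The lower bound will allow us to match many of its moments with few equally weighted points.

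\head{3.1 \ Existence}

Let $X$ be bounded, with moments $\mu_1=0$, $\mu_2=1,\mu_3,\ldots$. Put
\[
L(t)=-\E\ln(1-tX)=\sum_{k\ge2}\frac{\mu_k}{k}t^k,\qquad
h_k=\sum_{j=1}^k\frac1j,\qquad \Theta(t,y)=y^2+t^2\e^{2y}.
\]
Since $\ln^2(1-y)=\sum_{k\ge2}2h_{k-1}y^k/k$, formula (2.3) gives
\[
\Phi=1+t^{-2}\e^{-2L}\Bigl\{\sum_{k\ge2}\frac{2h_{k-1}}{k}\mu_kt^k-\Theta(t,L)\Bigr\}.
\tag{3.1}
\]
Write $[t^k]$ for the coefficient of $t^k$. For $k\ge3$ it follows that
\[
[t^{k-2}]\Phi=\frac{2h_{k-1}}{k}\mu_k+\text{a polynomial in }\mu_3,\ldots,\mu_{k-1}.
\tag{3.2}
\]
Define $\mu_0^*=1$, $\mu_1^*=0$, and the formal series $L^*=\sum_{k\ge2}\mu_k^*t^k/k$ by
\[
\frac{2h_{k-1}}k\mu_k^*=[t^k]\Theta(t,L^*),\qquad k\ge2.
\tag{3.3}
\]
The right-hand side involves only $\mu_j^*$ with $j\le k-2$, so this is a recursion. The odd terms vanish and the even terms are positive, with $\mu_2^*=1$ and $\mu_4^*=15/11$. For these numbers, (3.1) reduces formally to $\Phi=1$.

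\vskip 3mm
\noindent{\bf Lemma 2} \ The numbers $\mu_k^*$ are the moments of a symmetric distribution $\mu^*$ whose support has a bounded convex hull $[-b,b]$. For this distribution, $\Phi\equiv1$, and $U(z)\to-\infty$ as $z\downarrow b$.\hfill\bsquare
\vskip 3mm

\noindent{\it Proof.} Let $\ell$ be the linear functional on polynomials with $\ell(x^k)=\mu_k^*$. We show by induction on $m$ that $\ell(q^2)>0$ for all nonzero real polynomials $q$ of degree less than $m$. This is clear for $m=2$.

Assume it for some $m\ge2$, and let $\pi_m$ be the monic polynomial of degree $m$ that is $\ell$-orthogonal to all polynomials of lower degree. By the Gauss quadrature theorem (Akhiezer, 1965, Chapter 1), $\pi_m$ has $m$ distinct real zeros. They carry a distribution with positive weights whose moments $\mu_k$ equal $\mu_k^*$ for $k\le2m-1$. As $\pi_m^2$ vanishes on its support, $\mu^*_{2m}-\mu_{2m}=\ell(\pi_m^2)$. By (3.2), this distribution has
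\[
\Phi=1-\frac{h_{2m-1}}{m}\,\ell(\pi_m^2)\,t^{2m-2}+O(t^{2m-1}).
\]
So $\infty$ is a stationary point of multiplicity at least $2m-3$. By Lemma 1, its multiplicity is exactly $2m-3$, and there is no other stationary point. It is therefore the maximum of $\Phi$ on $I$, and $\ell(\pi_m^2)>0$. This completes the induction. By Hamburger's theorem, a sequence with this positivity property is the moment sequence of a distribution on the line. Call it $\mu^*$.

Let $L_k$ be the partial sum of $L^*$ through degree $k$, with $L_1=0$. All coefficients are nonnegative, so (3.3) gives
\[
L_{k+1}(t)\le L_N(t)+\frac{\Theta(t,L_k(t))}{2h_N},\qquad k\ge N\ge1,\quad t>0.
\tag{3.4}
\]
Take $N=1$ and $t=1/3$. Since $\Theta(1/3,1)<2$, induction gives $L_k(1/3)\le1$ for all $k$. Thus the radius of convergence $r$ of $L^*$ is positive. It follows that $\mu^*$ has bounded support, is determined by its moments, and is symmetric. The convex hull of its support is $[-b,b]$ with $b=1/r$. By (3.1) and analytic continuation, $\Phi\equiv1$.

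Suppose that $L^*(r)<\infty$. Choose $N$ with $2h_N\ge\Theta(2r,L^*(r)+2)$, and then $t\in(r,2r)$ with $L_N(t)\le L^*(r)+1$. Induction in (3.4) gives $L_k(t)\le L^*(r)+2$ for all $k\ge N$, contrary to $t>r$. Hence $L^*(r)=\infty$, and $U(z)=\ln z-L^*(1/z)\to-\infty$ as $z\downarrow b$.\hfill$\Box$

\head{3.2 \ A Lower Bound by the Arcsine Distribution}

Whenever $\Phi$ is constant, we have $V'=-2GV$. Put $M=U-V$, so that $M'=G(1+2V)$. Comparing with $V'=2\E[W(Y-U)]$, and then differentiating once more, we obtain
\begin{gather}
\E[W(Y-M)]=0,\tag{3.5}\\
\E[W^2(1+M-Y)]=G^2(1+2V).\tag{3.6}
\end{gather}
We use these identities first on the real axis, to estimate the mass near an endpoint.

\vskip 3mm
\noindent{\bf Lemma 3} \ As $d\downarrow0$, $\mu^*([b-d,b])\sim1/\{2\ln(1/d)\}$.\hfill\bsquare
\vskip 3mm

\noindent{\it Proof.} Let $X$ have the law $\mu^*$, put $z=b+\e^{-s}$, and let a dot denote $d/ds$. Set
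\[
p(s)=\e^{-s}G=\E\frac1{1+\e^s(b-X)},\qquad q(s)=p(1+2V).
\]
Then $p$ is positive and decreasing, $\dot U=-p$, and $\dot V=2pV=q-p$. By (3.5), $M$ is a weighted mean of $Y$, so $M\ge-s$. Since $U\to-\infty$, for large $s$ we have
\[
\e^{-2U}=V=U-M\le s.
\tag{3.7}
\]
Thus $U\ge-\frac12\ln s$, which forces $p\to0$.

As $W=\e^{-Y}$, we have $(W-\e^{-M})W(M-Y)\ge0$. With (3.5) this gives $\E[W^2(M-Y)]\ge0$. Hence $\E W^2\le G^2(1+2V)$ by (3.6). Since $\dot p=-p+\e^{-2s}\E W^2$, it follows that
\[
\frac{\dot q}{q}=\frac{\dot p}p+\frac{4pV}{1+2V}\le-1+q+2p.
\]
Fix $0<\delta<1/2$, and consider $s$ so large that $2p<\delta$. If $q<1-2\delta$ at one such point, then $\dot q/q\le-\delta$ from there on. In that case $p\le q$ is integrable, contrary to $U\to-\infty$. Therefore $\liminf q\ge1$ and $\liminf\dot V\ge1$. With (3.7), this gives $V\sim s$.

For each $a>1$ we now have
\[
\int_s^{as}p(y)\,dy=\frac12\ln\frac{V(as)}{V(s)}\to\frac12\ln a.
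\]
The integral lies between $(a-1)s\,p(as)$ and $(a-1)s\,p(s)$. Letting $a\downarrow1$ yields $p(s)\sim1/(2s)$. Finally, the definition of $p$ gives
\[
p((1+\delta)s)-\e^{-\delta s}\le\Pr(b-X\le\e^{-s})\le(1+\e^{-\delta s})\,p((1-\delta)s).
\]
Let $s\to\infty$ and then $\delta\downarrow0$.\hfill$\Box$

\vskip 3mm
\noindent{\bf Lemma 4} \ There is $c_0>0$ such that, as measures on $(-b,b)$,
\[
\mu^*(dx)\ge\frac{c_0\,dx}{\pi\sqrt{b^2-x^2}}.
\]
\hfill\bsquare
\vskip 3mm

\noindent{\it Proof.} We rescale and smooth $\mu^*$, and then apply (3.5) and (3.6) at a point where a multiple of a fixed density touches the smoothed density from below.

{\it Step 1: rescaling and smoothing.}
Let $X$ have the law $\mu^*$. For $0<d\le b/2$, put $X_d=(X+b)/d$ and $\Lambda=Kd^{-1/10}$. We can choose $K$, independently of $d$, so that $\Lambda\ge4$, $\Lambda\ge|\ln d|+\ln(2b/d+1)$, and
\[
\Pr(-1<X_d<1)>1/\Lambda,\qquad \Pr(3<X_d<\Lambda)>1/\Lambda.
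\tag{3.8}
\]
Indeed, for small $d$, Lemma 3 and symmetry show that the events $X+b\le d/2$ and $3d<X+b\le d^{9/10}$ have probabilities of order $1/\ln(1/d)$. For $d$ bounded away from $0$, it suffices to enlarge $K$, because $\pm b$ belong to the support.

Let $Z$ be a standard Cauchy variable independent of $X$, and put $\tilde X=X_d+\eta Z$. Take $\eta\in(0,1)$ so small that (3.8) also holds for $\tilde X$. The density $\tilde f$ of $\tilde X$ is smooth and positive. From now on, $U,V,G,M$ refer to $\tilde X$. By the Poisson formula, their values at $z$ equal the corresponding values for $X_d$ at $z+\ii\eta$. Hence they are analytic across the real axis, $V=d^{-2}\e^{-2U}$, and (3.5) and (3.6) hold in $H$. All constants in $O(\cdot)$ below are independent of $d$ and $\eta$.

Fix a smooth probability density $\psi$ on the line that is positive exactly on $(1,3)$. Let $\rho\in(0,1]$ be the largest number with $\varphi\defeq\tilde f-\rho\psi\ge0$. Then $\varphi$ vanishes at some $x_0\in(1,3)$, and so does $\varphi'$. Our aim is to prove that $\Lambda^{-5}=O(\rho)$.

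{\it Step 2: bounds at $x_0$.}
Put $Q=\Pr(\tilde X>x_0)$. Then $\Im U(x_0)=\pi Q$, and $1/\Lambda\le Q\le1-1/\Lambda$ by (3.8). At $x_0$ we have
\[
|V|\le\Var\Re Y+\Var\Im Y=\Re V+2\Var\Im Y\le|V|\cos2\pi Q+\pi^2/2.
\]
Since $\sin\pi Q\ge2/\Lambda$, this gives $|V|\le\Lambda^2$. Consequently $\Re U\ge-\ln d-\ln\Lambda$. Also
\[
\Re U=\E\ln|x_0+\ii\eta-X_d|\le\ln(2b/d+1).
\]
Thus $V(x_0)$ and $M(x_0)$ are $O(\Lambda^2)$.

Write $\Im M(x_0)=\pi\kappa$ and $\Re G(x_0)=g$. Then
\[
\Im V(x_0)=\pi(Q-\kappa),\qquad \Im G(x_0)=-\pi\tilde f(x_0)=-\pi\rho\psi(x_0)=O(\rho).
\]
For $k=1,2$ define
\[
A_k=\int_{-\infty}^{x_0}\frac{\varphi(x)\,dx}{|x-x_0|^k},\qquad
B_k=\int_{x_0}^{\infty}\frac{\varphi(x)\,dx}{|x-x_0|^k}.
\]
These integrals are finite because of the double zero at $x_0$. Since $\varphi=\tilde f$ outside $(1,3)$, (3.8) shows that all four are at least $\Lambda^{-3}$.

{\it Step 3: the two identities at $x_0$.}
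In (3.5) and (3.6), write $\tilde f=\varphi+\rho\psi$ and let $z\to x_0$ vertically. The integrals against $\varphi$ converge by dominated convergence. The integrals of $W$, $WY$, $W^2$ and $W^2Y$ against $\psi$ remain $O(1)$, since integration by parts turns them into combinations of integrals of $Y$ and $Y^2$ against $\psi'$ and $\psi''$. Taking imaginary parts gives
\begin{gather}
\kappa A_1+(1-\kappa)B_1=O(\rho\Lambda^2),\tag{3.9}\\
\kappa A_2-(1-\kappa)B_2-2(Q-\kappa)g^2=O\bigl(\rho\Lambda^2(1+|g|)\bigr).\tag{3.10}
\end{gather}
There are three cases.
\begin{itemize}
\item If $0\le\kappa\le1$, the left-hand side of (3.9) is at least $\Lambda^{-3}$.
\item If $\kappa<0$, that of (3.10) is at most $-B_2-2Qg^2\le-\Lambda^{-3}(1+g^2)$.
\item If $\kappa>1$, that of (3.10) is at least $A_2+2(1-Q)g^2\ge\Lambda^{-3}(1+g^2)$.
\end{itemize}
Since $1+|g|\le2(1+g^2)$, every case gives $\Lambda^{-5}=O(\rho)$. Hence $\rho\ge c_1d^{1/2}$, with $c_1>0$ independent of $d$ and $\eta$.

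Letting $\eta\downarrow0$, we see that the law of $X_d$ dominates $c_1d^{1/2}\psi(x)\,dx$. Therefore
\[
\mu^*(dx)\ge c_2(x+b)^{-1/2}dx\qquad\text{on}\quad 3d/2<x+b<5d/2,
\]
with $c_2>0$ independent of $d$. These intervals cover $(-b,0]$, and symmetry completes the proof.\hfill$\Box$

\head{4 \ DATA SETS WITH SEVERAL RELATIVE MAXIMA}

We first complete the proof of the theorem by perturbing and discretizing $\mu^*$. We then give an example with four observations.

\head{4.1 \ Extremal Data Sets}

We use the following result of Kane (2015, Proposition 20), in the form given by Gilboa and Peled (2017, Proposition 2.1). Let $w$ be a probability density on the circle. Suppose that
\[
n>\frac12\sup_T\frac{\int_{-\pi}^{\pi}|T'|\,d\theta}{\int_{-\pi}^{\pi}Tw\,d\theta},
\tag{4.1}
\]
where $T$ ranges over the nonzero nonnegative trigonometric polynomials of degree at most $k$. Then there are points $\theta_1,\ldots,\theta_n$, not necessarily distinct, such that $n^{-1}\sum_iT(\theta_i)=\int Tw\,d\theta$ for all trigonometric polynomials $T$ of degree at most $k$.

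\vskip 3mm
\noindent{\it Proof of 3) and 4).} Fix $j\ge0$, put $k=2j+3$, and use the variable $\varepsilon=-1/z$. Keep $\mu_1=0$ and $\mu_2=1$. By (3.2), the map from $(\mu_3,\ldots,\mu_k)$ to the Taylor coefficients of $d\Phi/d\varepsilon$ of orders $0,\ldots,2j$ is a homeomorphism of $\mathbb R^{2j+1}$. It sends $(\mu_3^*,\ldots,\mu_k^*)$ to $0$. For small $\delta>0$, choose the moments so that
\[
\frac{d\Phi}{d\varepsilon}=\delta\prod_{i=1}^{2j}(\varepsilon-i\delta^2)+O(\varepsilon^{2j+1}).
\tag{4.2}
\]
These moments tend to those of $\mu^*$ as $\delta\downarrow0$.

By (2.3), $\Phi$ is analytic and bounded on $|\varepsilon|\le1/(2b)$, uniformly over all distributions on $[-b,b]$. By Cauchy's estimate, the remainder in (4.2) is then uniform in $\delta$ and over all such distributions having the chosen moments. At $\varepsilon_i=(i+\frac12)\delta^2$, the main term has order $\delta^{4j+1}$ and the remainder is $O(\delta^{4j+2})$. Hence, for small $\delta$, every such distribution satisfies
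\[
(-1)^i\frac{d\Phi}{d\varepsilon}(\varepsilon_i)>0,\qquad i=0,\ldots,2j.
\tag{4.3}
\]

Suppose that a data set satisfies (4.3). Then $\Phi$ has at least $j$ relative minima and $j$ relative maxima in $(\varepsilon_0,\varepsilon_{2j})$. It has a further relative maximum beyond $\varepsilon_{2j}$, because it tends to $0$ as $\alpha\uparrow x_n$. All these points have $\alpha<x_n$, that is, $\lambda>0$. At the $j$ minima we have $\lambda^2=v=O(\delta^4)$, so $\lambda<\lambda_0$ when $\delta$ is small. The strict inequalities (4.3) persist under small changes of the support points and their weights.

It remains to realize the chosen moments. Lift $\mu^*$ to an even distribution on the circle through $x=b\cos\theta$. By Lemma 4, it dominates $c_0\,d\theta/(2\pi)$. Convolution with a sufficiently concentrated Poisson kernel gives a continuous even density with the same lower bound, and changes the first $k$ Fourier coefficients as little as we wish. These coefficients and the first $k$ moments of $b\cos\theta$ are related by an invertible affine map. So, for small $\delta$, adding a small cosine polynomial without constant term gives a probability density $w\ge c_0/(4\pi)$ under which $b\cos\theta$ has exactly the chosen moments.

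For 3), take $j=m-2$, so that $k=2m-1$. The $m$-point Gauss quadrature for the law of $b\cos\theta$ has distinct nodes in $(-b,b)$, positive weights, and the chosen moments. It therefore satisfies (4.3). Approximating its weights by positive rational numbers with sum $1$ gives a data set with $m$ distinct values that satisfies (4.3). For this data set, $F$ has at least $2m-3$ stationary points and at least $m-2$ relative maxima. By 2), it has no others.

For 4), use Bernstein's inequality $\int|T'|\,d\theta\le k\int|T|\,d\theta$. It shows that the right-hand side of (4.1) is at most $2\pi k/c_0$. Let $j$ be the largest integer with $2\pi(2j+3)/c_0<n$. Then $j\ge c_0n/(8\pi)$ for large $n$. By Kane's result, there are $n$ points $b\cos\theta_i$ whose empirical distribution has the chosen moments, and hence satisfies (4.3). A small perturbation makes the points distinct, and (4.3) then holds on a neighborhood of the resulting data set. This proves 4) with $c=c_0/(8\pi)$.\hfill$\Box$

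\head{4.2 \ An Example with Four Observations}

For symmetric data with mean $0$ and variance $1$, (3.2) gives
\[
\Phi=1+\frac{11}{12}\Bigl(\mu_4-\frac{15}{11}\Bigr)t^2+O(t^4).
\]
Consider the data $5,4,2,1$. They are symmetric about $3$, with variance $5/2$ and kurtosis $34/25<15/11$. Thus $\Phi$ has a strict relative maximum at $\infty$, with value $5/2$. On the other hand,
\[
\Phi(0)=\sqrt{40}\left\{\frac{\ln^22+\ln^24+\ln^25}{4}-\frac{\ln^240}{16}\right\}=2.5149\ldots>\frac52 .
\]
So $\Phi$ has a relative minimum in $(-\infty,0)$, and by symmetry another in $(6,\infty)$. The extended likelihood therefore has two relative maxima of equal height, with opposite values of $\lambda$. By 2), it has no others. The bound $n-2$ is thus attained without ties at $n=4$.

\head{5 \ DISCUSSION}

Statement 1) gives a stopping rule for a search along the profile, since the profile increases strictly with $|\lambda|$ once $|\lambda|\ge\sqrt{n-1}$. Komori and Hirose (2004) searched over $|\lambda|\le6$. By 1), this range contains every stationary point whenever $n\le37$. For large $n$, a range valid for all data must extend almost to $\sqrt{n-1}$.

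Within that range, 3) and 4) show that a search should not stop at the first relative maximum. They also show that no step size in $\lambda$ chosen independently of the data can separate all relative maxima. These are worst-case statements. The open set in 4) can be translated into the support of any lognormal law, where it has positive probability, but we make no claim that this probability is large.

The data sets in 3) may contain ties. For $n$ observations without ties, the theorem places the largest number of relative maxima between $cn$ and $n-2$. We have not determined the best constant $c$.

\head{6 \ SUMMARY}

We have extended the theorem of Komori and Hirose from stationarity in one parameter to stationarity in both. All stationary points of the likelihood lie in $|\lambda|<\sqrt{n-1}$. For data with $m$ distinct values, the largest possible numbers of stationary points and of relative maxima are exactly $2m-3$ and $m-2$. For $n$ observations without ties, the largest number of relative maxima has exact order $n$. These conclusions hold for both the ordinary and the extended lognormal distribution.

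\vskip 4mm
\noindent{\it References}

\refitem Akhiezer, N.I. (1965). {\it The Classical Moment Problem and Some Related Questions in Analysis}, Edinburgh, Oliver \& Boyd.

\refitem Am\'endola, C., Drton, M. and Sturmfels, B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental, in {\it Mathematical Aspects of Computer and Information Sciences}, Springer, 579--590; arXiv:1508.06958.

\refitem Cheng, R.C.H. and Iles, T.C. (1990). Embedded models in three-parameter distributions and their estimation, {\it J. Royal Statist. Soc.} B, {\bf 52}, 135--149.

\refitem Cohen, A.C. (1951). Estimating parameters of logarithmic-normal distributions by maximum likelihood, {\it J. Amer. Statist. Assoc.}, {\bf 46}, 206--212.

\refitem Gilboa, S. and Peled, R. (2017). Chebyshev-type quadratures for doubling weights, {\it Constr. Approx.}, {\bf 45}, 193--216; arXiv:1507.01505.

\refitem Hill, B.M. (1963). The three-parameter lognormal distribution and Bayesian analysis of a point-source epidemic, {\it J. Amer. Statist. Assoc.}, {\bf 58}, 72--84.

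\refitem Kane, D.M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces, {\it Trans. Amer. Math. Soc.}, {\bf 367}, 6387--6414.

\refitem Komori, Y. (2015). Suitable algorithm associated with a parameterization for the three-parameter lognormal distribution, {\it Comm. Statist.--Simulation Comput.}, {\bf 44}, 239--246.

\refitem Komori, Y. and Hirose, H. (2004). Easy estimation by a new parameterization for the three-parameter lognormal distribution, {\it J. Statist. Comput. Simulation}, {\bf 74}, 63--74; arXiv:1311.3753.

\refitem Munro, A.H. and Wixley, R.A.J. (1970). Estimators based on order statistics of small samples from a three-parameter lognormal distribution, {\it J. Amer. Statist. Assoc.}, {\bf 65}, 212--225.

\refitem Petrov, G.S. (1988). The Chebyshev property of elliptic integrals, {\it Funct. Anal. Appl.}, {\bf 22}, 72--73.

\refitem Samuelson, P.A. (1968). How deviant can you be?, {\it J. Amer. Statist. Assoc.}, {\bf 63}, 1522--1525.

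\refitem Vera, J.F. and D\'{\i}az-Garc\'{\i}a, J.A. (2008). A global simulated annealing heuristic for the three-parameter lognormal maximum likelihood estimation, {\it Comput. Statist. Data Anal.}, {\bf 52}, 5055--5065.

\refitem Wingo, D.R. (1984). Fitting three-parameter lognormal models by numerical global optimization--an improved algorithm, {\it Comput. Statist. Data Anal.}, {\bf 2}, 13--25.

\vskip 4mm
\noindent APPENDIX
\vskip 2mm

We compute the derivatives used in Section 2. Since $|W|=\e^{-R}$, the covariance of $R$ and $|W|$ is nonpositive under every distribution.

Let $\alpha<x_n$, and let the subscript $*$ refer to the law of $X$ reweighted in proportion to $|W|=1/(X-\alpha)$. Then $D=u-\E_*R$, and
\[
-\frac{dD}{d\alpha}=\E|W|-\frac{\E W^2}{\E|W|}+\Cov_*(R,|W|)<0,
\tag{A.1}
\]
by the strict Cauchy--Schwarz inequality. As $\alpha\to-\infty$, the range of $R$ tends to $0$, so $D\to0$. As $\alpha\uparrow x_n$, we have $\E_*R-\min R\to0$ and $u-\min R\to\infty$, so $D\to\infty$. The case $\alpha>x_1$ follows by reflection.

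Now let $x$ lie in a gap. Let the subscripts $A$ and $B$ refer to the laws of $X$ restricted to $X<x$ and to $X>x$, reweighted in proportion to $|W|$. Differentiation and the Cauchy--Schwarz inequality give $u'=A-B$ and
\[
\begin{aligned}
R_A'&=\E_A|W|-\Cov_A(R,|W|)\ge A/P,\\
-R_B'&=\E_B|W|-\Cov_B(R,|W|)\ge B/Q.
\end{aligned}
\tag{A.2}
\]
The covariance inequality also gives $R_A\le\E[R\mid X<x]$ and $R_B\le\E[R\mid X>x]$. Hence $PR_A+QR_B\le u$.

Put $\omega=PB/(QA+PB)$. It increases with $x$, because $A$ decreases and $B$ increases. We have
\[
S=(1-\omega)\frac{R_A-u}{Q}+\omega\,\frac{u-R_B}{P}.
\]
Using (A.2), we obtain
\[
\begin{aligned}
S'&=\omega'\,\frac{u-PR_A-QR_B}{PQ}+\frac{A(R_A'-u')+B(u'-R_B')}{QA+PB}\\
&\ge\frac{A^2/P+B^2/Q-(A-B)^2}{QA+PB}>0.
\end{aligned}
\tag{A.3}
\]

\end{document}
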